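# The Price of Discarding Value Labels in Nonparametric Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Keywords:** Policy Improvement, Imitation Learning, Nonparametric Methods, Minimax Rates.

## Summary

A nonparametric policy can rank stored actions by a value label minus a distance. We determine how much these labels are worth in stochastic Lipschitz MDPs. With them, polynomially many demonstrations suffice to match any demonstrator. Without them, no polynomial number suffices for any learner, even with one-dimensional states and arbitrarily contractive dynamics.

## Contribution(s)

i) We show that the minimax regret from $n$ unlabeled demonstrations in dimension $d$, with discount $\gamma$, is $\exp\big(-\sqrt{2\ln(1/\gamma)\ln n/d}\big)$ up to logarithmic factors.
**Context:** In finite MDPs the rate is $\tilde O(1/n)$ (Rajaraman et al., 2020). The continuous lower bounds of Simchowitz et al. (2025) restrict the policy class or use unstable dynamics. Ours does neither.

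ii) We show that labels improve the rate to $n^{-1/(d+2)+o(1)}$. A stationary nonparametric policy attains it, with a value certificate at every state.
**Context:** This policy was analyzed for deterministic systems by Anonymous (2025) and Pan et al. (2026). Both leave stochastic systems open.

iii) We show that one score per trajectory does not restore a polynomial rate.
**Context:** Under a coverage condition, such scores are as informative as per-step rewards up to polynomial factors (Jia et al., 2025).

## Abstract

We study how many trajectories are needed to come within $\varepsilon$ of an arbitrary demonstrator in an unknown discounted MDP whose rewards and transitions are Lipschitz in a $d$-dimensional state. If every step is labeled with its observed return, the answer is $(1/\varepsilon)^{d+2+o(1)}$. If the labels are removed, it is $(1/\varepsilon)^{(1+o(1))dH_\varepsilon/2}$, where $H_\varepsilon=\ln(1/\varepsilon)/\ln(1/\gamma)$ is the effective horizon. The lower bounds cover all learners, including those that use memory, randomization or action chunking. No such superpolynomial gap exists for deterministic dynamics.

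## 1 Introduction

Anonymous (2025), referred to below as NPP, store triplets $(s_i,a_i,Q_i)$ from demonstrations. At a state $s$, their policy plays the action whose triplet maximizes $Q_i-L\|s-s_i\|$. They attribute their guarantees to the value estimate, which ordinary nearest-neighbor policies lack. This raises a basic question: are the labels $Q_i$ a convenience of the analysis, or does every efficient learner need them?

For deterministic dynamics, polynomial rates need no labels, since one can replay a nearby demonstration (Proposition 5.1). Noise changes this. The learner must keep switching to demonstrations near its current state, and a small displacement then biases *which* demonstration it follows. Averaging over a wider neighborhood removes the bias, but causes a larger displacement at the next step. We prove that no unlabeled learner escapes this cascade. Labels stop it, because they let the learner check that a switch does not lose value.

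**Contributions:** Theorem 2.3 states the main result. Its ingredients are as follows.

- *Evaluation and improvement:* Section 3 extends NPP's certificate to stochastic MDPs.
- *Optimization:* Section 4 builds the certificate from labeled trajectories.
- *Necessity of labels:* Section 5 gives the lower bounds and a matching unlabeled learner.

## 2 Problem setup

The state space is $\mathcal S=[0,1]^d$ with the sup norm, and the action space is $\mathcal A=[0,1]$. Our upper bounds use no property of $\mathcal A$. An MDP has initial law $\rho$, kernel $P$ and discount $\gamma\in(0,1)$. The reward $r_t\in[0,1]$ is drawn from a law depending on $(s_t,a_t)$, with mean $r(s_t,a_t)$. Policies may use past states, past actions and internal randomness. Write
$$J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s),\qquad H=\frac1{1-\gamma},\qquad \mathcal TV(s,a)=r(s,a)+\gamma PV(s,a),$$
where $PV(s,a)=\int V\,dP(\cdot|s,a)$.

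**Assumption 2.1 (Lipschitz MDP).** For a known $\lambda\in(0,1/\gamma)$ and all $s,s',a$,
$$|r(s,a)-r(s',a)|\le\|s-s'\|,\qquad W_1\big(P(\cdot|s,a),P(\cdot|s',a)\big)\le\lambda\|s-s'\|.$$

Here $W_1$ is the Wasserstein distance. Put $L=1/(1-\gamma\lambda)$. If $V$ is $L$-Lipschitz, then so is $\mathcal TV(\cdot,a)$, because $1+\gamma\lambda L=L$.

**Assumption 2.2 (Demonstrations).** The learner sees the states and actions of $n$ independent trajectories of an arbitrary unknown policy $\beta$, started from $\rho$. It has no other access to the MDP, apart from one of three kinds of feedback. With $Q_t=\sum_{k\ge0}\gamma^kr_{t+k}$, these are:

- *none:* nothing further;
- *score:* $Q_0$ for each trajectory;
- *label:* $Q_t$ at every step of each trajectory.

For each kind, the minimax regret is
$$\mathrm{Reg}(n)=\inf_{\text{learners}}\ \sup_{\text{MDP},\,\beta}\ \mathbb E\big[J(\beta)-J(\hat\pi)\big].$$

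**Theorem 2.3 (Main result).** *Fix $d,\gamma,\lambda$, and let*
$$\psi(n)=\exp\Big(-\sqrt{\tfrac2d\ln\tfrac1\gamma\,\ln n}\Big).$$
*There are $c,C>0$ such that, for all large $n$:*

*i)* $\ c\,(\ln n)^{-3/2}\psi(n)\le\mathrm{Reg}_{\rm none}(n)\le C(\ln n)^{1/2}\psi(n)$;

*ii)* $\ \mathrm{Reg}_{\rm score}(n)=n^{-o(1)}$;

*iii)* $\ n^{-1/(d+2)}e^{-C\sqrt{\ln n}}\le\mathrm{Reg}_{\rm label}(n)\le C(\ln n/n)^{1/(d+2)}$.

*Proof.* See A.8. □

Solving (i) and (iii) for $n$ gives the sample complexities in the abstract. Below, $\mu_t$ denotes the law of $(s_t,a_t)$ under $\beta$, and $\nu_t$ the law of $s_t$. We write $\mu f=\int f\,d\mu$, so that $\mu_t(PV)=\nu_{t+1}V$.

## 3 Nonparametric policies

A dataset $\mathcal D$ is a finite set of triplets $(s_i,\alpha_i,Q_i)$, where $\alpha_i$ is a distribution over actions. Define
$$V_{\rm lb}(s)=\max\Big\{0,\ \max_i\big(Q_i-L\|s-s_i\|\big)\Big\}.$$

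**Definition 3.1 (Nonparametric policy).** If $V_{\rm lb}(s)>0$, the policy $\pi$ draws its action from $\alpha_i$, where $i$ is the first maximizer. Otherwise it plays $0$.

NPP require every successor state to be stored, which is impossible under continuous noise. We replace that requirement with an inequality.

**Definition 3.2 (Consistent dataset).** $\mathcal D$ is consistent if $Q_i\le\int\mathcal TV_{\rm lb}(s_i,a)\,\alpha_i(da)$ for all $i$.

**Theorem 3.3 (Policy evaluation and improvement).** *If $\mathcal D$ is consistent, then $V_{\rm lb}\le V^\pi$ on all of $\mathcal S$. A union of consistent datasets is consistent, and its lower bound is the pointwise maximum of theirs.*

*Proof.* See A.1. □

**Remark 3.4.** Theorem 3.4 of NPP takes $L$ to be a Lipschitz constant of $Q^\star$. This is not sufficient. Let $d=1$, $s_{t+1}=s_t$ and $r=1-|s-a|$, so that $Q^\star=H-|s-a|$ is 1-Lipschitz. The expert triplet $(0,0,H)$ would certify the value $H-s$, but the resulting policy earns $H-Hs$. We therefore tie $L$ to the dynamics, as Pan et al. (2026) do.

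## 4 Algorithm

Using observed returns directly would favor lucky trajectories. Algorithm 1 averages them locally. It also replaces the continuation value $Q_{t+1}$ by the value that has already been certified.

> **Algorithm 1: Certified relabeling**
>
> **Input:** $n$ labeled trajectories, $\delta\in(0,1)$, and a consistent dataset $\mathcal D$, possibly empty, independent of the trajectories.
>
> 1. Set $\ell=\ln(3n/\delta)$. Let $t_*$ be the first $t\ge0$ with $n\gamma^t<2H\ell$.
> 2. Form disjoint folds of $n_t=\lfloor n\gamma^t/H\rfloor$ trajectories, for $t<t_*$.
> 3. For $t=t_*-1,\dots,0$:
>    - Let $V$ be the current $V_{\rm lb}$. Split $\mathcal S$ into cubes of side $1/q_t$, where $q_t=\lfloor(n_t/\ell)^{1/(d+2)}\rfloor$.
>    - For each cube $C$, take the $k$ trajectories of fold $t$ with $s_t\in C$. Skip $C$ if $k=0$.
>    - Let $\alpha$ be the empirical law of their actions $a_t$, and $\bar Y$ their average of $Y=Q_t-\gamma Q_{t+1}+\gamma V(s_{t+1})$.
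>    - Add $\big(\text{center of }C,\ \alpha,\ \bar Y-3H\sqrt{\ell/(2k)}-L/q_t\big)$ to $\mathcal D$.
>
> **Output:** $\mathcal D$ and its policy $\pi$.

**Theorem 4.1 (Probabilistic guarantee).** *With probability at least $1-\delta$, the output is consistent and*
$$J(\pi)\ \ge\ \rho V_{\rm lb}\ \ge\ J(\beta)-13H(H+L)\Big(\frac{2H\ell}{n}\Big)^{1/(d+2)}.$$

*Proof.* See A.2. □

The proof uses only that the labels lie in $[0,H]$ and satisfy $\mathbb E[Q_t-\gamma Q_{t+1}\mid s_t,a_t]=r(s_t,a_t)$. It therefore also covers exact labels $Q^\beta(s_t,a_t)$ of a stationary demonstrator, as used in NPP.

Rerunning the algorithm on new demonstrations never lowers the certificate. One policy thus retains the guarantee for each demonstrator it has seen, on that demonstrator's own initial law, with the failure probabilities adding.

## 5 Learning without labels

**Deterministic systems** Here replay is enough.

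**Proposition 5.1.** *If the transitions are deterministic, an unlabeled learner has expected regret at most $5Ln^{-1/d}$.*

*Proof.* See A.3. □

**Stochastic systems** The upper and lower bounds are governed by the same scales. For an integer $T\ge1$, let
$$\sigma_i=\gamma^{(T-i)(T-i-1)/2}\quad(0\le i\le T),\qquad\text{so that}\qquad\frac{\sigma_{i-1}}{\sigma_i}=\gamma^{T-i}.\tag{1}$$
A displacement of $\sigma_{i-1}$ can move a fraction $\sigma_{i-1}/\sigma_i$ of the probability mass across a distance $\sigma_i$. After discounting, this bias costs $\gamma^T$ at every step.

**Definition 5.2 (Multiscale lookup).** Form $T$ disjoint folds of $\lfloor n/T\rfloor$ trajectories. At time $t<T$, draw an independent, uniformly shifted grid of side $\sigma_t$. Find the first trajectory of fold $t$ whose time-$t$ state shares a cell with the current state, and play its time-$t$ action. If there is none, or if $t\ge T$, play $0$.

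**Theorem 5.3 (Upper bound).** *If $n\ge2T3^d\gamma^{-T}\sigma_0^{-d}$, multiscale lookup has expected regret at most $(3+\lambda d)HT\gamma^{T-1}$.*

*Proof.* See A.4. □

**Theorem 5.4 (Lower bound).** *Let $\lambda\le1$ and $n\le\sigma_0^{-d}$. Suppose the first $m\ge0$ trajectories are labeled and the rest are not. For every learner there are an MDP and a deterministic stationary demonstrator with*
$$\mathbb E[J(\beta)-J(\hat\pi)]\ \ge\ \frac{2^{-16}\lambda^2\gamma^T}{HT^3\big(1+(m\gamma^{-2T})^{1/(d+2)}\big)}.$$
*The MDP also satisfies the inequalities of Assumption 2.1 in the action variable, and $J(\beta)$ is within $T^{-3}$ of optimal.*

*Proof.* See A.5 and A.6. □

The hardness thus persists for nearly optimal demonstrators and for dynamics that contract arbitrarily strongly in both arguments. The theorem also shows that adding polynomially many unlabeled trajectories to $m$ labeled ones cannot improve the exponent $1/(d+2)$.

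**What if each trajectory carries only a score?**

**Theorem 5.5.** *For every $\eta>0$, $\ \mathrm{Reg}_{\rm score}(n)\ge n^{-\eta-o(1)}$.*

*Proof.* See A.7. □

## 6 Related Work

**Policy Improvement from Demonstrations.** The form of $V_{\rm lb}$, its greedy policy and improvement by adding data are due to NPP. Theorem 3.3 is a stochastic version of the Bellman-inequality argument used there and in Pan et al. (2026). Lipschitz lower bounds on returns appear earlier in Fonteneau et al. (2009).

**Nonparametric Methods in Reinforcement Learning.** Algorithm 1 combines local averaging with distance terms (Pazis & Parr, 2013; Shrestha et al., 2021) and pessimism (Rashidinejad et al., 2021). The exponent $1/(d+2)$ is familiar from value estimation (Shah & Xie, 2018; Zhao & Lai, 2023). Lower bounds for estimation do not imply ours, since a demonstrator can sometimes be matched without estimating its value. Proposition 5.1 beats that exponent even with noisy rewards. Randomly shifted grids are a standard device (Arora, 1998).

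**Imitation Learning.** Rajaraman et al. (2020) settle the tabular rate, and we borrow their missing-mass reasoning. For Lipschitz policies, Maran et al. (2023) bound the regret by a power of the cloning error. The closest hardness result is that of Simchowitz et al. (2025). They prove exponential compounding in the horizon for restricted policies in stable deterministic systems, and for all policies in unstable ones. Their bounds hold with a known cost, so they do not separate labeled from unlabeled data. Zhang et al. (2025) remove the compounding in the stable deterministic case by action chunking. Theorem 5.4 shows that, with noise and arbitrary demonstrators, no policy representation achieves even a polynomial rate. Recent offline lower bounds address different obstacles: value realizability (Viano et al., 2026) and corrupted actions (Sriraman et al., 2026).

**Outcome Feedback.** Jia et al. (2025) reduce outcome feedback to per-step feedback under coverage. Chen et al. (2025) separate the two in online learning. Theorem 5.5 separates them for the offline task of matching the policy that produced the data.

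## 7 Conclusion

In stochastic Lipschitz MDPs, per-step value labels reduce the number of demonstrations from quasi-polynomial to polynomial in $1/\varepsilon$. We determined the leading exponent on both sides.

Some limits remain. The hard demonstrators react to very small differences in state, so the lower bounds do not apply to uniformly Lipschitz demonstrators, nor to exactly optimal ones. The lower bound in Theorem 2.3(iii) concerns observed returns, and exact values may allow a faster rate. Theorem 5.5 uses a demonstrator with memory and a reward that is irregular in the action. We do not know whether these two features are needed.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 3.3

The function $V_{\rm lb}$ is $L$-Lipschitz, and hence so is $\mathcal TV_{\rm lb}(\cdot,a)$. If $\pi$ selects index $i$ at $s$, consistency gives
$$\int\mathcal TV_{\rm lb}(s,a)\,\alpha_i(da)\ge Q_i-L\|s-s_i\|=V_{\rm lb}(s).$$
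If $V_{\rm lb}(s)=0$, then $\mathcal TV_{\rm lb}(s,0)\ge0=V_{\rm lb}(s)$. So the Bellman operator of $\pi$ does not decrease the bounded function $V_{\rm lb}$. Iterating this monotone contraction gives $V^\pi\ge V_{\rm lb}$.

The lower bound of a union is the maximum by definition. The union is consistent because $\mathcal T$ is monotone. □

### A.2 Proof of Theorem 4.1

Let $V_t$ be the lower bound after stage $t$, and $V_{t_*}$ the initial one. Condition on the folds processed before stage $t$, and suppose the dataset is consistent so far. Then $V=V_{t+1}$ takes values in $[0,H]$ by Theorem 3.3. Each $Y$ lies in a fixed interval of length $3H$ and has conditional mean $\mathcal TV(s_t,a_t)$.

For a cube $C$, write $p=\nu_t(C)$ and $b_k=3H\sqrt{\ell/(2k)}$. Each of the following statements fails with probability at most $e^{-\ell}$.

1. If $C$ is occupied, $\bar Y-b_k$ is at most the average of $\mathcal TV(s_t,a_t)$ over its samples. This is Hoeffding's inequality given the state-action pairs.
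2. If $C$ is occupied, $\bar Y+b_k\ge\mu_t(\mathcal TV\mid C)$. This is Hoeffding's inequality given the cube memberships.
3. If $n_tp\ge8\ell$, then $k\ge n_tp/2$. This is the Chernoff bound.

Each statement concerns at most $n_t$ cubes. Summing over stages, a first failure occurs with probability at most $3ne^{-\ell}=\delta$. Assume there is none.

By statement 1 and the Lipschitz property, each new label is at most $\int\mathcal TV(\text{center},a)\,\alpha(da)$. So consistency is preserved.

If $n_tp\ge8\ell$, statements 2 and 3 give, for all $s\in C$,
$$V_t(s)\ge\mu_t(\mathcal TV_{t+1}\mid C)-6H\sqrt{\ell/(n_tp)}-2L/q_t.$$
This also holds when $0<n_tp<8\ell$, since the right side is then negative.

Put $x_t=(n_t/\ell)^{1/(d+2)}\ge1$, so that $x_t/2\le q_t\le x_t$. Integrating and using $\sum_C\sqrt{\nu_t(C)}\le q_t^{d/2}$ gives
$$\nu_tV_t\ge\mu_tr+\gamma\,\nu_{t+1}V_{t+1}-(6H+4L)/x_t.$$
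Let $u=(2H\ell/n)^{1/(d+2)}$. Since $n_t\ge n\gamma^t/(2H)$, we have $1/x_t\le u\gamma^{-t/2}$. Also $\gamma^{t_*}\le\min(1,u^{d+2})\le u$ and $\sum_t\gamma^{t/2}\le2H$. Unrolling the recursion yields
$$J(\beta)-\rho V_0\le2H(6H+4L)u+Hu\le13H(H+L)u.\qquad\square$$

### A.3 Proof of Proposition 5.1

Split $\mathcal S$ into cubes of side $1/q$, with $q=\lfloor n^{1/d}\rfloor$, and list them so that consecutive cubes share a face. Sort the learner's initial state and the $n$ demonstrated initial states by cube, breaking ties at random. The learner replays the actions of the demonstration that follows its own state in cyclic order.

For the analysis, extend the learner's initial state to an extra trajectory of $\beta$. The $n+1$ trajectories are exchangeable, and the successor map is a permutation. So the selected demonstration has expected return $J(\beta)$.

The distances between cyclic neighbors sum to at most $(q^d+n)/q+1$. By exchangeability, the learner's expected distance to the selected initial state is at most $5n^{-1/d}$. During replay, the distance at time $t$ is at most $\lambda^t$ times the initial one. The loss is therefore at most $\sum_t(\gamma\lambda)^t=L$ times the initial distance. □

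### A.4 Proof of Theorem 5.3

Let $x_t$ and $a_t$ be the learner's state and action. Let $E_t$ be the event that the lookup succeeds, and $y_t$ the retrieved state. Define
$$e_t=\sup_{f:\mathcal S\times\mathcal A\to[0,1]}\Big(\mu_tf-\mathbb E[f(y_t,a_t);E_t]\Big).$$
Fix $f$. Let $F(x)$ be the expected value of $f$ at the pair retrieved for the query $x$, counting a failed lookup as zero. The expectation is over grid $t$ and fold $t$. These are independent of $x_t$, so $\mathbb E[f(y_t,a_t);E_t]=\mathbb EF(x_t)$.

The grid separates $x$ from $x'$ with probability at most $d\|x-x'\|/\sigma_t$. Hence $F$ is $(d/\sigma_t)$-Lipschitz, with values in $[0,1]$.

Put $n'=\lfloor n/T\rfloor\ge n/(2T)$. In a cell of $\nu_t$-mass $p$, the lookup fails with probability $(1-p)^{n'}$. When it succeeds, the retrieved pair has law $\mu_t$ conditioned on that cell. At most $(3/\sigma_0)^d$ cells meet $\mathcal S$, and $p(1-p)^{n'}\le1/n'$. Therefore
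$$\nu_tF\ge\mu_tf-\gamma^T.$$
In particular $e_0\le\gamma^T$.

For $t\ge1$, the function $PF(\cdot,a)$ is $(\lambda d/\sigma_t)$-Lipschitz, and $\|x_{t-1}-y_{t-1}\|\le\sigma_{t-1}$ on $E_{t-1}$. By (1),
$$\begin{aligned}\mathbb EF(x_t)&=\mathbb E\,PF(x_{t-1},a_{t-1})\\&\ge\mathbb E[PF(y_{t-1},a_{t-1});E_{t-1}]-\lambda d\gamma^{T-t}\\&\ge\nu_tF-e_{t-1}-\lambda d\gamma^{T-t}.\end{aligned}$$
So $e_t\le e_{t-1}+(1+\lambda d)\gamma^{T-t}$, which gives $\gamma^te_t\le(1+\lambda d)H\gamma^T$.

Finally, $\mathbb E\,r(x_t,a_t)\ge\mu_tr-e_t-\sigma_t$ and $\gamma^t\sigma_t\le\gamma^{T-1}$. Sum over $t<T$ and add the tail $H\gamma^T$. □

### A.5 The hard instances

The learner is forced to make a mistake among extremely close states. Each mistake tilts the next state, at a coarser scale, toward a point where the demonstrator's action is secretly costly. If the learner copies the demonstrator there, it pays for the tilt. If it does not, it has made a larger mistake.

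**Parameters.** Let $\lambda\le1$ and $n\le\sigma_0^{-d}$. Fix integers $R,q\ge1$. The construction has $R$ blocks, and Theorem 5.4 needs only $R=1$. Set
$$N=R(T+1),\quad K=8T,\quad M=q^d,\quad b=\frac{\lambda}{6(N+2)},\quad h=\frac b{4HKq}.$$
Fix $0<\zeta\le h/4$. A time $t<N$ has *phase* $i=t\bmod(T+1)$, and is *active* if $i\ge1$. Define
$$w=\frac{\lambda\zeta}K\gamma^{N-1},\qquad\text{and, for active }t,\qquad\theta_t=\frac\lambda K\gamma^{T-i},\quad z_t=\frac w{\theta_t}.$$
Then $w\le z_t\le\gamma^t\zeta$.

**Layers.** For $0\le t\le N+1$, a finite layer $X_t$ lies in the box $B_t=2tb\,\mathbf e_1+[0,b]^d$. Distinct boxes are at distance at least $b$.

- At phase $0$, $X_t$ consists of $8n$ points at mutual distance at least $h\sigma_0$. They fit because $(b/(h\sigma_0))^d\ge8n$. Each point has a hidden *symbol* in $[K]$.
- At phase $i\ge1$, $X_t$ consists of the points $2tb\,\mathbf e_1+(b/q)c+kh\sigma_i\mathbf e_1$. Here $c\in\{0,\dots,q-1\}^d$ is the point's *cluster* and $k\in[K]$ is its symbol. Each cluster has a hidden *mark* $j_t(c)\in[K]$.
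- $X_N$ and $X_{N+1}$ are single points.

All hidden variables are independent and uniform. A layer of phase $i$ is $h\sigma_i$-separated. Its clusters have diameter at most $Kh\sigma_i$ and mutual distance at least $h$.

Let $U_t$ be uniform on $X_t$, and put $U_{N+2}=U_{N+1}$ and $\rho=U_0$. For active $t$, let $U'_t$ be uniform on the $M$ points whose symbol equals the mark of their cluster. Then $W_1(U_t,U'_t)\le Kh\sigma_i$.

**Actions and transitions.** We first use the finite action set of pairs $(t,v)$, with $0\le t\le N+1$ and $v\in[K]$. Call $v$ *wrong* at a point if it differs from that point's symbol. The demonstrator plays $(t,\text{symbol of }s)$ at $s\in X_t$, and $(t,1)$ on the last two layers.

Action $(t-1,v)$ leads to $U_t$ if $t$ is not active. If $t$ is active, it leads to
$$(1-\varphi(s))U_t+\varphi(s)U'_t,\qquad\varphi(s)=\theta_t\mathbf 1\{v\text{ wrong at }s\}\quad\text{for }s\in X_{t-1}.$$
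A real Lipschitz function on a subset extends to $\mathcal S$ with the same constant and the same bounds, by McShane's extension followed by clipping. Extend $\varphi$ in this way. By (1), the kernel has Lipschitz constant at most
$$\frac{\theta_t}{h\sigma_{i-1}}\cdot Kh\sigma_i=\lambda.$$

**Rewards.** The cost of $(t,v)$ is zero unless $t$ is active. For active $t$ and $s\in X_t$ in cluster $c$, it is
$$\gamma^{-t}\Big(z_t\mathbf 1\{v=j_t(c)\}+w\,\mathbf 1\{i=T,\ v\text{ wrong at }s\}\Big).$$
This lies in $[0,h/2]$ and differs only between points at distance at least $h$. So it extends to a $\frac12$-Lipschitz function on $\mathcal S$ with the same bounds. Set
$$r(s,(t,v))=\tfrac12-\text{cost}-\tfrac12\min\{b,\operatorname{dist}(s,B_t)\}.$$
Assumption 2.1 holds.

**Continuous actions.** Place $(t,v)$ at $(3b/\lambda)(2t+v/K)\in[0,1]$. Interpolate $r$ and $P$ linearly between neighbors, and extend them as constants beyond the extreme points. This preserves Assumption 2.1.

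Neighbors with equal $t$ are $3b/(\lambda K)$ apart, and their rewards and kernels differ by at most $h\le b/K$. Other neighbors are at least $3b/\lambda$ apart. Their rewards differ by at most $b$, and their kernels by at most $3b$. Thus $r$ is 1-Lipschitz and $P$ is $\lambda$-Lipschitz in the action.

**Two reductions.** An interpolated action is equivalent to a random choice between its two neighbors. So we may assume that the learner uses only the finite action set.

Playing $(t',v)$ in a layer $X_t$ with $t'\ne t$ incurs a penalty of $b/2$. Apart from such penalties, all mean rewards lie within $h/2$ of $\frac12$, and $Hh\le b/2$. Switching to actions with the correct layer index, from the first such move onward, therefore cannot lower the return in any instance.

We may thus assume that $s_t\in X_t$ and $a_t=(t,v_t)$ for $t\le N+1$. Let $W_t$ indicate that $v_t$ is wrong. At active times, let $c_t$ and $k_t$ be the learner's cluster and symbol.

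**Lemma A.1 (Cascade).** *Suppose that the marks and phase-0 symbols are mutually independent given the data, and that symbols of unvisited phase-0 points remain uniform. Let $p_{t,c}$ be the posterior law of $j_t(c)$, and $\mathsf u$ the uniform law on $[K]$. Then the learner's expected discounted cost exceeds the demonstrator's by at least*
$$\tfrac58Rw-\sum_{t\text{ active}}z_t\,\mathbb E\|p_{t,c_t}-\mathsf u\|_1.$$

*Proof.* For active $t$, define
$$G_t=\mathbf 1\{v_t=j_t(c_t)\}-\tfrac1K-\theta_tW_{t-1}\big(1-W_t-\tfrac1K\big)\in[-1,1].$$
Condition on the data, the learner's random seed, the hidden variables of earlier layers, the history through time $t-1$, and $c_t$. That history does not involve $j_t$. The cluster $c_t$ is uniform under both $U_t$ and $U_t'$. Hence $j=j_t(c_t)$ has conditional law $p_{t,c_t}$.

Put $\theta=\theta_tW_{t-1}$. Given $j$, the symbol $k_t$ has law $\theta\delta_j+(1-\theta)\mathsf u$, and $v_t$ is a function of $k_t$. If $j$ were uniform, its law given $k_t$ would be $\theta\delta_{k_t}+(1-\theta)\mathsf u$. We would then have
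$$\mathbb P(v_t=j\mid k_t)=\tfrac1K+\theta\big(\mathbf 1\{v_t=k_t\}-\tfrac1K\big),$$
and $G_t$ would have conditional mean zero. It follows that $|\mathbb EG_t|\le\mathbb E\|p_{t,c_t}-\mathsf u\|_1$.

The demonstrator's expected discounted cost is $\sum z_t/K$. Since $z_t\theta_t=w$, the learner's excess equals
$$\sum_{t\text{ active}}z_t\,\mathbb EG_t+w\,\mathbb E\Big[\sum_{t\text{ active}}W_{t-1}\big(1-W_t-\tfrac1K\big)+\sum_{t\text{ of phase }T}W_t\Big].$$
Consider a block starting at $t_0$. A binary sequence that starts at 1 either drops to 0 somewhere or ends at 1. So the block contributes at least $W_{t_0}-T/K=W_{t_0}-\frac18$ to the bracket.

The state $s_{t_0}$ is uniform on $8n$ points, so it is absent from the data with probability at least $\frac78$. In that case its symbol is uniform given everything the learner has seen. Hence $\mathbb EW_{t_0}\ge\frac78(1-\frac1K)\ge\frac34$. Summing over the $R$ blocks proves the lemma. □

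### A.6 Proof of Theorem 5.4

Take $R=1$, $\zeta=h/4$, Bernoulli rewards, and
$$q=\max\big\{1,\lceil(m\gamma^{-2T})^{1/(d+2)}\rceil\big\}.$$
Then $z_t=\gamma^t\zeta$ and $w=\lambda\zeta\gamma^T/K$.

The demonstrator is never wrong, so its states are independent and uniform on their layers. The mark $j_t(c)$ affects the data only through the labeled rewards in its own cluster. Those are $\mathrm{Ber}(\frac12-\zeta\mathbf 1\{k=j_t(c)\})$. The likelihood therefore factorizes over the hidden variables, and Lemma A.1 applies.

Compare the law of the data with its law when the cost in that cluster is removed. This bounds the mutual information:
$$I\big(j_t(c);\text{data}\big)\le\frac m{MK}\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12-\zeta)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le\frac{4m\zeta^2}{MK}.$$
By Pinsker's and Jensen's inequalities and $K\ge8$, we get $\mathbb E\|p_{t,c}-\mathsf u\|_1\le\zeta\sqrt{m/M}$.

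The cluster $c_t$ is independent of the data, and $\zeta\le\lambda/(16HKq)$. So the error term in Lemma A.1 is at most
$$H\zeta^2\sqrt{m/M}\le\frac{\lambda\zeta\sqrt m}{16Kq^{1+d/2}}\le\frac w{16}.$$
The regret, averaged over the hidden variables, is therefore at least
$$\frac w2=\frac{\lambda^2\gamma^T}{12288\,HT^2(T+3)\,q}\ge\frac{2^{-16}\lambda^2\gamma^T}{HT^3q}.$$
Some instance attains this average. Finally, no mean reward exceeds $\frac12$, so the demonstrator's suboptimality is at most $\sum z_t/K\le H\zeta/K\le T^{-3}$. □

### A.7 Proof of Theorem 5.5

We hide the costs by refunding them at the end of each demonstration. We may assume $\lambda\le1$, since decreasing $\lambda$ shrinks the class. Let $T$ be the least integer with $n\le\sigma_0^{-d}$, so that $T=O(\sqrt{\ln n})$. Take
$$\kappa=\lceil2/\eta\rceil,\qquad R=2\kappa+4,\qquad q=\lceil n^\eta\rceil,\qquad\zeta=\frac{h\gamma^T}{4RT}.$$
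Then $w=n^{-\eta-o(1)}$.

**Refunds.** Let $\mathcal Y=X_0\times\dots\times X_{N-1}$. For a state sequence $y\in\mathcal Y$, define
$$\Phi(y)=\gamma^{-N}\sum_{t\text{ active}}z_t\mathbf 1\{k_t(y)=j_t(c_t(y))\}\ \le\ RT\zeta\gamma^{-T}=h/4.$$
Choose a finite set $Z$ with $|Z|\ge n+|\mathcal Y|/w$, and an independent hidden uniform injection $\iota:\mathcal Y\to Z$. Replace the actions $(N,v)$ by actions $(N,u)$ with $u\in Z$. Action $(N,\iota(y))$ earns the extra reward $\Phi(y)$ at every state, and the other new actions earn nothing extra.

Embed the enlarged action set in $[0,1]$ in any fixed way and interpolate. Assumption 2.1 and both reductions in A.5 still hold. Rewards are deterministic, and at time $N$ the demonstrator plays $(N,\iota(y))$ for its own state sequence $y$.

Every demonstration now has score exactly $H/2$. The data are thus independent of the marks, and Lemma A.1 gives an excess cost of at least $5Rw/8$. It remains to compare refunds. The demonstrator's expected discounted refund is $\sum z_t/K$.

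**The learner's refund.** An element of $Z$ that is absent from the data lies in the image of $\iota$ with conditional probability at most $|\mathcal Y|/(|Z|-n)\le w$. Such choices contribute at most $w$.

Otherwise, the learner copies the time-$N$ action of a demonstration $y$. Condition on the data, $\iota$, the phase-0 symbols and the learner's whole trajectory. The mark $j_t(c)$ influences that trajectory only through $k_t$, and only if $c=c_t$. The posterior computed in Lemma A.1 gives, for every $k$,
$$\mathbb P\big(j_t(c)=k\mid\cdot\big)\le\tfrac1K+\theta_t\mathbf 1\{c=c_t\}.$$
The expected discounted refund is then at most $\sum z_t/K+wA$, where
$$A=\max_{y\text{ in the data}}\#\{t\text{ active}:c_t(y)=c_t\}.$$
All these clusters are independent and uniform, so $\mathbb P(A\ge\kappa)\le n(N/M)^\kappa\le N^\kappa/n$. Hence $\mathbb EA\le\kappa-1+N^{\kappa+1}/n\le\kappa$ for large $n$.

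The average regret is at least $w(5R/8-\kappa-1)\ge w$. □

### A.8 Proof of Theorem 2.3

Let $g=\ln(1/\gamma)$ and $\tau=\sqrt{2\ln n/(dg)}$, so that $\gamma^\tau=\psi(n)$.

For the lower bounds, replace $\lambda$ by $\min(\lambda,1)$ and take $T=\lceil\tau\rceil+1$. Then $\ln\sigma_0^{-d}=dgT(T-1)/2\ge\ln n$ and $\gamma^T\ge\gamma^2\psi(n)$. Theorem 5.4 gives the lower bound in (i) with $m=0$, and the one in (iii) with $m=n$.

For the upper bound in (i), take $T=\lfloor\tau\rfloor-2$. For large $n$,
$$\ln\big(2T3^d\gamma^{-T}\sigma_0^{-d}\big)\le\ln n-(2d-1)g\tau+O(\ln\tau)\le\ln n.$$
So Theorem 5.3 applies and gives regret $O(\tau\psi(n))$.

The upper bound in (iii) is Theorem 4.1 with $\delta=1/n$, since the failure event contributes at most $H/n$. Part (ii) follows from Theorem 5.5, because $\eta$ is arbitrary and the regret is at most $H$. □
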